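\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tx}{T_{\mathbf{x}}}
\newcommand{\wz}{w_{\mathbf{z}}^{\lambda}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[General source conditions and the classical rate]{When does a general source condition give the classical learning rate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A general source condition with index function $\phi$, together with a bound on the eigenvalues of the covariance operator, determines a classical rate for least-squares regression over a Hilbert space. This is the minimax rate when the covariance operator is known. We study when it survives in the learning problem, where that operator is unknown. In the prediction norm, $\phi$ gives the classical rate for every eigenvalue decay if and only if $t\phi(t)\sqrt{\log(e/t)}$ is within constant factors of a Lipschitz function. We also characterize the eigenvalue decays that give the classical rate for every index function, and we answer both questions in the Hilbert space norm and all intermediate norms. In the positive cases spectral cut-off is optimal. Outside them, all algorithms can miss the classical rate by a factor of almost $\sqrt n$ in squared error. For an arbitrary index function and decay, we give an explicit formula for the minimax risk up to one logarithmic factor.
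\end{abstract}

\maketitle

\section{Introduction}

We consider least-squares regression with bounded inputs in a Hilbert space. The smoothness of the target $w_H$ is measured against the covariance operator $T$ of the inputs, through a source condition $w_H=\phi(T)v$. Math\'e and Hofmann \cite{MH} showed that every target satisfies such a condition with some index function $\phi$. A theory for all targets must therefore deal with all index functions.

If $T$ is known, the answer is simple. Let $F(t)$ count the eigenvalues that are at least $t$, and let $\lambda_n$ balance the squared bias $t\phi(t)^2$ against the variance $F(t)/n$. The optimal error is then $\phi(\lambda_n)$ in the Hilbert space norm and $\sqrt{\lambda_n}\,\phi(\lambda_n)$ in the prediction norm. We call this the \emph{classical rate}. A learner, however, only sees an empirical version of $T$.

Gupta and Sivananthan \cite{GS} asked whether optimal rates can be obtained for any index function. They removed the customary requirement that $\phi$ factor into an operator monotone and a Lipschitz part. Two restrictions remain in their optimality result. The eigenvalues must decay polynomially, and $\phi$ must be covered by a finite qualification, which forces $\phi(2t)\le C\phi(t)$. One might expect that these are also artifacts of the proofs, and that the classical rate always holds.

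It does not always hold, and we determine exactly how far each restriction can be relaxed when the other is dropped (Theorem \ref{main}).
\begin{itemize}
\item In the prediction norm, $\phi$ gives the classical rate for \emph{every} eigenvalue decay if and only if $t\phi(t)\sqrt{\log(e/t)}$ is within constant factors of a Lipschitz function. This admits $e^{-1/t}$, which no finite qualification covers. It excludes the operator monotone functions $\log^{-r}(e/t)$ with $r<1/2$. So a weak Lipschitz condition belongs to the problem itself, and operator monotonicity is neither necessary nor sufficient.
\item An eigenvalue decay gives the classical rate for \emph{every} index function if and only if $F$ satisfies an explicit growth condition. Polynomial and exponential decays satisfy it.
\end{itemize}
The necessity statements apply to all estimators. Theorem \ref{allpairs} then treats an arbitrary index function together with an arbitrary decay. It shows that the squared prediction error can be nearly $n^{-1/2}$ where the classical formula predicts nearly $n^{-1}$.

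The obstruction is that the target may lie along a few eigenvectors which the sample cannot separate from many others with smaller eigenvalues. The main tool for the matching upper bounds is Lemma \ref{count}. It bounds the number of empirical eigenvalues above a threshold, for any bounded inputs, by a sum of Poisson-type tails with one term for each eigenvalue of $T$. This sum replaces the effective dimension.

\subsection{Related work}
Optimal rates under H\"older source conditions and polynomial decay go back to \cite{CD}. Index functions of product form were treated in \cite{BPR,RS,LRRC}, and the product form was removed in \cite{GS}. Random projections under general source conditions are studied in \cite{WW}, again with a qualification and polynomial decay. Blanchard and M\"ucke \cite{BM} expressed the classical rate through $F$, and we use their formulation. They proved it for H\"older source conditions when the eigenvalue ratios $\mu_{2j}/\mu_j$ stay away from $0$ and $1$. Lower bounds that fix the input distribution, as theirs do, cannot detect the effects found here. That knowing the input distribution can change a minimax rate is known in classification \cite{Getal}.

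For sub-Gaussian inputs, spectral cut-off is compared with its population version in \cite{HW} and analyzed instance by instance in \cite{LLS,Kim}. Those bounds require an eigenvalue gap or locate the threshold up to a constant factor, whereas an arbitrary index function can change by any amount within such a factor.

Our proofs use the trace inequality of Tropp \cite{Tropp}, in the intrinsic-dimension form going back to Minsker \cite{Minsker}, the integral solution of the Sylvester equation \cite[Chapter VII]{Bhatia}, and the methods of Assouad and Fano \cite{Tsybakov}. Tilting a leading eigenvector to obtain a lower bound is a standard idea in principal component analysis \cite{BJNP}.

\subsection{Organization}
Section \ref{prelim} defines the estimator and the classical rate. Section \ref{results} states the assumptions and the two theorems, proves them, and derives their consequences. The supporting lemmas are proved at its end.

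\section{Preliminaries}\label{prelim}

Let $H$ be an infinite-dimensional real separable Hilbert space. We observe an i.i.d.\ sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ from a distribution $\rho$ on $H\times\mathbb R$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{The operator equation and its regularization}
Put $T=\E[x\otimes x]$ and $\Tx=\frac1n\sum_i x_i\otimes x_i$, and let $\tau_1\ge\tau_2\ge\cdots$ be the nonzero eigenvalues of $T$. Spectral projections are written $\one(T>\lambda)$, and so on. The least-squares equation is $\Tx w=\frac1n\sum_iy_ix_i$. We regularize it by spectral cut-off:
\[
\wz=g_\lambda(\Tx)\frac1n\sum_{i=1}^ny_ix_i,\qquad g_\lambda(t)=t^{-1}\one(t>\lambda).
\]
Throughout, $a\in[0,1/2]$ is fixed, and the error of an estimator $\hat w$ of $w_H$ is $\|T^a(\hat w-w_H)\|^2$. The case $a=0$ is the norm of $H$, and $a=1/2$ is the prediction norm.

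\subsection{Smoothness, decay and the classical rate}
An \emph{index function} is a continuous, strictly increasing $\phi:[0,1]\to[0,1]$ with $\phi(0)=0$. We associate with it
\[
\psi(t)=t^a\phi(t),\qquad \Theta(t)=t\phi(t)\sqrt{\log(e/t)}.
\]
Both functions are increasing on $(0,1]$, and we set $\Theta(0)=0$. A \emph{decay} is a positive non-increasing sequence $\mu=(\mu_j)$ with $\sum_j\mu_j\le1$. Its counting function $F(t)=\#\{j:\mu_j\ge t\}$ is a left-continuous step function with $F(t)\le1/t$. Define
\[
\lambda_n=\max\{t\in(0,1]:nt\phi(t)^2\le F(t)\},\qquad k_n=n\lambda_n\phi(\lambda_n)^2.
\]
Then $F(\lambda_n+)\le k_n\le F(\lambda_n)$, $\lambda_n\to0$ and $k_n\to\infty$. The classical rate for the squared error is
\[
\cR_n=\psi(\lambda_n)^2=\lambda_n^{2a-1}k_n/n.
\]
When $\mu_j\asymp j^{-b}$, the balance defining $\lambda_n$ is that of \cite{RS,GS}.

\subsection{The Poisson divergence}
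For $s,t>0$ let $D(t,s)=t\log(t/s)-t+s$. From $\log u\le u-1$ we get
\begin{equation}\label{D1}
(\sqrt t-\sqrt s)^2\le D(t,s)\le (t-s)^2/s.
\end{equation}
For $u\le s\le t$, the definition gives
\begin{equation}\label{D2}
\log\frac ts-1\le\frac{D(t,s)}t\le\log\frac ts,\qquad D(t,u)\ge D(t,s)+D(s,u).
\end{equation}

\section{Main results}\label{results}

The bounds in the following assumptions are normalized to $1$. Other finite bounds can be brought to this form by rescaling $x$, $y$ and $\phi$.

\begin{assumption}\label{a1}
Almost surely $\|x\|\le1$ and $y=\langle w_H,x\rangle+\varepsilon$, where $\E[\varepsilon\mid x]=0$ and $\E[\varepsilon^2\mid x]\le1$.
\end{assumption}
\begin{assumption}\label{a2}
$w_H=\phi(T)v$ for some $v$ with $\|v\|\le1$.
\end{assumption}
\begin{assumption}\label{a3}
$\tau_j\le\mu_j$ for all $j$.
\end{assumption}

Let $\mathcal P(\phi,\mu)$ be the set of distributions satisfying Assumptions \ref{a1}--\ref{a3}, and let
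\[
\cM_n=\inf_{\hat w}\sup_{\rho\in\mathcal P(\phi,\mu)}\E\|T^a(\hat w-w_H)\|^2.
\]
The infimum is over all measurable functions of the sample. They may depend on $\phi$ and $\mu$.

A learner who is told $T$ can use $g_{\lambda_n}(T)\frac1n\sum_iy_ix_i$. Its squared bias is at most $\cR_n$, and its variance is at most $2\cR_n$ because $\E[y^2\mid x]\le2$. Conversely, Lemma \ref{dense} with $s=t=\lambda_n$ gives $\cM_n\ge c\cR_n$, and in that case its proof uses a single input distribution. Thus $\cR_n$ is the minimax rate for known $T$. We call the pair $(\phi,\mu)$ \emph{classical} if $\cM_n=O(\cR_n)$ as $n\to\infty$.

\begin{theorem}\label{main}
Let $a\in[0,1/2]$.
\begin{enumerate}
\item Given an index function $\phi$, the pair $(\phi,\mu)$ is classical for every decay $\mu$ if and only if
\begin{equation}\label{A}
\psi\bigl(t+\Theta(t)\bigr)=O\bigl(\psi(t)\bigr)\qquad\text{as }t\to0.
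\end{equation}
In that case $\wz$ with $\lambda=(\lambda_n+\Theta(\lambda_n))^2/\lambda_n$ attains the classical rate.
\item Given a decay $\mu$, the pair $(\phi,\mu)$ is classical for every index function $\phi$ if and only if there is $K<\infty$ such that
\begin{equation}\label{B}
\log\frac{F(s)}{F(t)}\le K\Bigl(1+F(t)\frac{D(t,s)}t\Bigr)\qquad\text{for all }0<s\le t\le\mu_1.
\end{equation}
In that case $\wz$ with $\lambda=\lambda_n(1-k_n^{-1/2})$ attains the classical rate.
\end{enumerate}
\end{theorem}

For a general pair, the classical balance is replaced by one that involves two spectral levels.

\begin{theorem}\label{allpairs}
Let
\[
\cE_n=\sup_{0<s\le t\le\mu_1}t^{2a-1}\min\Bigl\{\frac{F(s)}n,\ t\phi(t)^2,\ \frac{t^2\phi(t)^2}{n(t-s)^2}\Bigr\},
\]
where the last entry is $+\infty$ if $s=t$. For every $\phi$, $\mu$, $a\in[0,1/2]$ and $n\ge1$,
\[
c\,\cE_n\le\cM_n\le C\log(en)\,\cE_n.
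\]
The upper bound is attained by spectral cut-off.
\end{theorem}

All our upper bounds come from one inequality. With the absolute constant $c_0\in(0,1)$ of Lemma \ref{count}, define
\[
F_n(\lambda)=\sum_{j\ge1}\exp\bigl(-c_0nD(\lambda,\min\{\mu_j,\lambda\})\bigr)\ \ge F(\lambda).
\]
For $\lambda,h>0$, let $I_i=(\lambda+2^ih,\lambda+2^{i+1}h]$ and
\[
b(\tau)=\frac{\lambda\tau\phi(\tau)^2}{(\tau-\lambda)^2},\qquad B=\sum_{i\ge0}\ \max_{j:\,\tau_j\in I_i}b(\tau_j),
\]
where an empty maximum is $0$. Lemma \ref{risk} shows that if $n\lambda\ge\max\{1,F(\lambda)\}$, then
\begin{equation}\label{key}
\E\|T^a(\wz-w_H)\|^2\le C\lambda^{2a}\phi\bigl(\min\{\lambda+h,\mu_1\}\bigr)^2+C\lambda^{2a-1}\frac{B+F_n(\lambda)}n.
\end{equation}

We record three facts for use with \eqref{key}. First, $\phi\le1$ gives $b(\tau)\le\frac\lambda{\tau-\lambda}+\frac{\lambda^2}{(\tau-\lambda)^2}$, so
\begin{equation}\label{Bcrude}
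B\le2\lambda/h+2\lambda^2/h^2.
\end{equation}
Second, the eigenvalues $\tau\ge2\lambda$ contribute at most $8$ to $B$. Indeed, they lie in intervals with $2^ih\ge\lambda/2$, and there $b(\tau)\le2\lambda/(2^ih)$. Third,
\begin{equation}\label{Fn}
s\le\lambda,\quad c_0ns\ge1,\quad c_0nD(\lambda,s)\ge\log(e/s)\quad\Longrightarrow\quad F_n(\lambda)\le F(s+)+1.
\end{equation}
To see this, let $\mu_j\le s$. By \eqref{D2}, $c_0nD(\lambda,\mu_j)\ge\log(e/s)+D(s,\mu_j)/s\ge\log(1/\mu_j)$. So the $j$th term of $F_n(\lambda)$ is at most $\mu_j$, and these terms sum to at most $1$.

\subsection{Proof of part (1) of Theorem \ref{main}}
Put $\zeta(t)=\phi(t)\sqrt{\log(e/t)}$ and $\sigma_p(t)=t(1+\zeta(t))^p$. Condition \eqref{A} is the case $p=1$ of
\begin{equation}\label{Ap}
\psi(\sigma_p(t))=O(\psi(t))\qquad\text{as }t\to0.
\end{equation}
This condition does not depend on $p>0$. For small $t$ we have $t\le\sigma_p(t)\le\sqrt t$, hence $\zeta(\sigma_p(t))\ge\zeta(t)/2$. Since $(1+\zeta/2)^2\ge1+\zeta$, it follows that $\sigma_p(\sigma_p(t))\ge\sigma_{3p/2}(t)$. So \eqref{Ap} passes from $p$ to $3p/2$, and by monotonicity it passes to smaller exponents.

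\medskip\noindent\emph{Sufficiency.}
Let $n$ be large. Write $s=\lambda_n$, $k=k_n$ and $\zeta=\zeta(s)$. The stated parameter is $\lambda=\sigma_2(s)$. Take $h=\lambda\zeta$, so that $\lambda+h=\sigma_3(s)$. We have $n\lambda\ge ns\ge k\ge\max\{1/c_0,F(\lambda)\}$, so \eqref{key} applies. Its first term is at most $C\psi(\sigma_3(s))^2=O(\cR_n)$. By \eqref{D1},
\[
nD(\lambda,s)\ge ns\zeta^2=k\log(e/s),
\]
so \eqref{Fn} gives $F_n(\lambda)\le k+1$.

It remains to bound $B$. Let $K$ be the constant in \eqref{A}, and suppose $\lambda+h<\tau<2\lambda$. Then $\zeta<1$, so $\lambda<4s$. By continuity, $\tau=\sigma_1(u)$ for some $u\in[s,\tau]$. Also $\lambda-s=s\zeta(2+\zeta)\le2h\le2(\tau-\lambda)$. Therefore
\[
\phi(\tau)\le K\phi(u)\le K\zeta(u)=K\frac{\tau-u}u\le K\frac{\tau-s}s\le12K\frac{\tau-\lambda}\lambda,
\]
and $b(\tau)\le288K^2$. At most $k$ eigenvalues exceed $\lambda$, so $B\le288K^2k+8$. Since $\lambda^{2a-1}k/n\le\cR_n$, the risk is $O(\cR_n)$ uniformly over $\mathcal P(\phi,\mu)$.

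\medskip\noindent\emph{Necessity.}
Suppose \eqref{A} fails, so that \eqref{Ap} fails for every $p>0$. We build $\mu$ in blocks. At step $i$, let $k$ be one more than the number of terms already chosen, and put $p=(100k)^{-1/2}$. For small $s$, define $\ell=\log(e/s)$ and
\[
t=\sigma_p(s),\quad m=\lfloor s^{-1/2}\rfloor,\quad n=\Bigl\lceil\frac{2k}{s\phi(s)^2}\Bigr\rceil,\quad\beta^2=\min\{\phi(t)^2,\,i\phi(s)^2\}.
\]
Then $t-s\le ps\zeta(s)$, $t/s\le1+\sqrt\ell$ and $ns\phi(s)^2\le3k$. By \eqref{D1}, as $s\to0$,
\[
1+\log\frac ts+nD(t,s)+\frac{nt\beta^2}k\le1+\sqrt\ell+\frac{3\ell}{100}+3i(1+\sqrt\ell)=\frac{3\ell}{100}+o(\ell),
\]
whereas $\frac14\log m=\ell/8+O(1)$. So condition \eqref{hide} of Lemma \ref{sparse} holds for all small $s$.

Choose such an $s$ with $\psi(t)^2\ge i\psi(s)^2$. Take it so small that $t$ lies below all previous terms and $kt+kms\le2^{-i}$. Append $k$ copies of $t$ and then $k(m-1)$ copies of $s$.

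The resulting sequence is a decay. For the parameters of step $i$ it has $F(t)\ge k$, $F(s)\ge km$ and $F(s+)<2k$. The last inequality and the choice of $n$ give $\lambda_n\le s$. By Lemma \ref{sparse},
\[
\cM_n\ge t^{2a}\beta^2/6\ge i\psi(s)^2/6\ge i\cR_n/6.
\]
Hence $(\phi,\mu)$ is not classical.\qed

\subsection{Proof of part (2) of Theorem \ref{main}}
\emph{Sufficiency.}
Let $n$ be large, and write $t=\lambda_n$ and $k=k_n$. Take $h=t/\sqrt k$, so that $\lambda=t-h\ge t/2$. Applying \eqref{B} to the pair $t<t'$ and letting $t'\downarrow t$ gives $F(t)\le e^KF(t+)\le e^Kk$. By \eqref{D1}, $D(t,\lambda)/t\le2/k$. A second use of \eqref{B} then gives $F(\lambda)=O(k)$.

Now $n\lambda\ge k/(2\phi(t)^2)$ and $\phi(t)\to0$. So eventually $n\lambda\ge F(\lambda)\ge1$ and $c_0n\lambda\ge2KF(\lambda)$. For $j>F(\lambda)$ we have $\mu_j<\lambda$ and $j\le F(\mu_j)$, and \eqref{B} yields
\[
\log\frac j{F(\lambda)}\le K+\frac12c_0nD(\lambda,\mu_j).
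\]
The $j$th term of $F_n(\lambda)$ is therefore at most $e^{2K}F(\lambda)^2/j^2$, and $F_n(\lambda)\le(1+e^{2K})F(\lambda)=O(k)$. By \eqref{Bcrude}, $B\le4k$. Since $\lambda+h=t$, both terms of \eqref{key} are $O(\cR_n)$.

\medskip\noindent\emph{Necessity.}
Suppose that
\[
\Gamma(s,t)=\frac{\log(F(s)/F(t))}{1+F(t)D(t,s)/t}
\]
is unbounded on $0<s\le t\le\mu_1$. From $F(s)\le1/s$ and \eqref{D2} we get $\Gamma(s,t)\le1+\log(1/t)$. So $\Gamma$ takes arbitrarily large values with $t$ arbitrarily small.

Put $\beta_1=1/2$, $\beta_{i+1}=\beta_i/(4i)$ and $A_i=16i^2/\beta_i^2$. Choose recursively $s_i<t_i$ and $u_i\in(t_i/2,t_i)$ such that
\[
\Gamma(s_i,t_i)\ge4A_i+9,\qquad F(u_i)=F(t_i),\qquad t_{i+1}<u_i/2.
\]
Let $\phi$ interpolate linearly between the points $(1,1)$, $(t_i,\beta_i)$ and $(u_i,\beta_i/(2i))$, with $\phi(0)=0$. This is an index function.

Fix $i$ and drop the subscript. Put $k=F(t)$, $m=\lfloor F(s)/k\rfloor$ and $n=\lceil k/(u\phi(u)^2)\rceil$. Then $\lambda_n\le u$ and $nt\le Ak$. Write $W=1+kD(t,s)/t$. By \eqref{D2},
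\[
1+\log\frac ts+nD(t,s)+\frac{nt\beta^2}k\le(A+2)W\le\frac{\Gamma(s,t)-1}4\,W\le\frac14\log m.
\]
Lemma \ref{sparse} gives $\cM_n\ge t^{2a}\beta^2/6\ge\frac23i^2\psi(u)^2\ge\frac23i^2\cR_n$. Hence $(\phi,\mu)$ is not classical.\qed

\subsection{Proof of Theorem \ref{allpairs}}
The lower bound is Lemma \ref{dense}. For the upper bound, note that $0<\cE_n\le1$, and let $s_0\le\mu_1$ be the largest $s$ with $s^{2a-1}F(s)\ge4n\cE_n$. If $s_0\le t<4s_0$ and $t\le\mu_1$, then $t^{2a-1}F(s_0)/n>\cE_n$. For such $t$ the definition of $\cE_n$ forces
\begin{equation}\label{growth}
\psi(t)^2\le\cE_n\bigl(1+n(t-s_0)^2/t\bigr).
\end{equation}
If $s_0=\mu_1$, take $\lambda=1$. Then $\wz=0$, and the risk is at most $\psi(\mu_1)^2\le\cE_n$.

Otherwise $k:=F(s_0+)\ge1$, and $s_0^{2a-1}k/n\le4\cE_n$ by maximality of $s_0$. Put
\[
L=6c_0^{-1}\log(en),\quad s=\max\{s_0,Lk/n\},\quad h=\sqrt{Ls/n}\le s,\quad\lambda=s+h.
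\]
Then $n\lambda\ge k\ge F(\lambda)$. By \eqref{D1}, $nD(\lambda,s)\ge L/6$. As $s\ge L/n$, \eqref{Fn} gives $F_n(\lambda)\le2k$. This contributes at most $C\cE_n$ to \eqref{key}.

Suppose $s>s_0$. Then $h=s/\sqrt k$, so $B\le12k$ by \eqref{Bcrude}. Also $\lambda^{2a}\le2s^{2a-1}Lk/n\le8L\cE_n$. The claim follows from \eqref{key}.

Suppose $s=s_0$. Applying \eqref{growth} at $t=\min\{\lambda+h,\mu_1\}$ bounds the first term of \eqref{key} by $CL\cE_n$. For an eigenvalue $\tau\in(\lambda+h,2\lambda)$ we have $\tau-s\le2(\tau-\lambda)$ and $n(\tau-\lambda)^2/\tau\ge L/4\ge1$. So \eqref{growth} gives $\lambda^{2a-1}b(\tau)/n\le5\cE_n$. Since $\lambda/h\le2\sqrt n$, at most $C\log(en)$ intervals $I_i$ meet $(\lambda,2\lambda)$. The remaining eigenvalues contribute at most $8$ to $B$. Thus $\lambda^{2a-1}B/n\le C\log(en)\cE_n$.\qed

\subsection{Consequences}

\begin{corollary}\label{lip}
Let $0<a\le1/2$. Then $(\phi,\mu)$ is classical for every decay $\mu$ if and only if there are a Lipschitz function $\tilde\Theta$ and a constant $K$ with $\tilde\Theta\le\Theta\le K\tilde\Theta$ on $[0,1]$.
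\end{corollary}
\begin{proof}
Write $t'=t+\Theta(t)$. If $\tilde\Theta$ exists, then $t'=O(t)$ and $\Theta(t')=O(\Theta(t))$. Since $t\sqrt{\log(e/t)}$ increases, $\phi(t')=O(\phi(t))$, and \eqref{A} follows.

Conversely, \eqref{A} with $a>0$ gives $t'=O(t)$ and $\phi(t')=O(\phi(t))$. So $\Theta(t')\le K\Theta(t)$ for small $t$. Let $\tilde\Theta(u)=\min_{0\le s\le1}\{\Theta(s)+|u-s|\}$, which is $1$-Lipschitz and at most $\Theta$. We have $\Theta(s)\ge\Theta(t)$ for $s\ge t$, and $|t'-s|\ge\Theta(t)$ for $s<t$. Hence $\tilde\Theta(t')\ge\Theta(t)\ge\Theta(t')/K$. Every small number is of the form $t'$. Away from $0$, both functions are continuous and positive.
\end{proof}

\begin{remark}
Condition \eqref{A} holds for $t^r$ and $\exp(-t^{-r})$ with any $r>0$, and for every Lipschitz index function. For $\phi(t)=\log^{-r}(e/t)$ it holds for all $r>0$ when $a=0$. When $a>0$ it holds exactly for $r\ge1/2$.

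By \eqref{D2}, condition \eqref{B} holds whenever $F(t/2)=O(F(t))$. This covers polynomial decay, exponential decay and the sequences of \cite{BM}. For all of these, every index function gives the classical rate.
\end{remark}

The classical rate can only fail along a subsequence of sample sizes, but the failure can be polynomial.

\begin{corollary}\label{gap}
\leavevmode
\begin{enumerate}
\item Every pair $(\phi,\mu)$ satisfies $\liminf_n\cM_n/\cR_n\le C$.
\item For every positive sequence $\eta_n\to0$ there is a pair such that, for infinitely many $n$,
\[
\cR_n\le\eta_n^{-1}n^{-a-1/2}\qquad\text{and}\qquad\cM_n\ge\eta_nn^{-a}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
(1) Since $t^2F(t)\to0$, there are arbitrarily small $t$ with $s^2F(s)\le t^2F(t)$ for all $s\le t$. For such a $t$, take $n=\lfloor F(t)/(t\phi(t)^2)\rfloor$ and $\lambda=h=t/2$. Then $\lambda_n\ge t$ and $B\le4$. If $t$ is small, then $c_0n\lambda\ge4F(t)\ge F(\lambda)$. For $j>F(\lambda)$, \eqref{D2} bounds the $j$th term of $F_n(\lambda)$ by $(e\mu_j/\lambda)^4\le CF(t)^2/j^2$. So $F_n(\lambda)\le CF(t)$, and \eqref{key} gives $\cM_n\le C\psi(t)^2\le C\cR_n$.

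(2) We build $\mu$ and a piecewise linear $\phi$ together, starting from $\phi(1)=1$. At step $i$, let $k$ be one more than the number of terms of $\mu$ already chosen, and let $\beta$ be half the smallest value of $\phi$ already assigned. Take $n$ large, $s=n^{-1/2}$ and $t=s+n^{-3/4}$. Append one copy of $t$ and $d=\lfloor2^{-i-1}\sqrt n\rfloor$ copies of $s$. Set $\phi(t)=\beta$ and $\phi(s)=n^{-1/4}$.

Since $ns\phi(s)^2=1$, we have $\lambda_n\ge s$ and $k_n\le k$. So $\cR_n\le kn^{-a-1/2}$. Since $n(t-s)^2\le t$, Theorem \ref{allpairs} gives
\[
\cM_n\ge ct^{2a-1}\min\{d/n,t\beta^2\}\ge c\min\{2^{-i},\beta^2\}\,n^{-a}.
\]
The numbers $i$, $k$ and $\beta$ were fixed before $n$, so both claims hold if $n$ is large enough.
\end{proof}

\begin{remark}
The factor $\log(en)$ in Theorem \ref{allpairs} cannot be replaced by $o(\log n)$. For large $n$, let $s=n^{-1/2}$, $t=s+\frac1{10}\sqrt{s(\log n)/n}$ and $m=\lfloor n^{1/4}\rfloor$. Take $\mu_1=t$ and $\mu_2=\dots=\mu_m=s$, and let $\phi(u)=(ns)^{-1/2}+(u-s)/s$ on $[s,t]$. Consider a pair $s'\le t'$ in the definition of $\cE_n$. Using the first entry of the minimum if $s'>s$, the second if $t'\le s$, and the last two otherwise, we get $\cE_n\le12s^{2a-1}/n$. Lemma \ref{sparse} with $k=1$ and $\beta=(t-s)/s$ gives $\cM_n\ge s^{2a-1}(\log n)/(600n)$.
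\end{remark}

For prediction, the learner needs to know neither $\phi$ nor $\mu$. The proof is the usual hold-out argument.

\begin{corollary}\label{adapt}
Let $a=1/2$, and assume also that $\E[e^{|\varepsilon|/M}\mid x]\le2$. There is a predictor $\hat f$, computed from $M$ and $2n$ observations, such that
\[
\sup_\rho\E\bigl(\hat f(x)-\langle w_H,x\rangle\bigr)^2=O(\cR_n)
\]
for every pair $(\phi,\mu)$ satisfying \eqref{A} or \eqref{B}. Here $x$ is a fresh input.
\end{corollary}
\begin{proof}
On the first $n$ observations, $\wz$ depends on $\lambda$ only through $r=\rank\one(\Tx>\lambda)$. Let $f_r$ be the corresponding predictor clipped to $[-1,1]$, and let $L_r$ be its prediction error. Clipping does not increase the error. Condition on these observations and put $Z_r=(y-f_r(x))^2-\varepsilon^2$. Then $\E Z_r=L_r$ and $|Z_r|\le2|f_r(x)-\langle w_H,x\rangle|(1+|\varepsilon|)$. Since $e^{-z}\le1-z+z^2e^{|z|}$, there is $\theta=\theta(M)>0$ with $\E e^{-\theta Z_r}\le e^{-\theta L_r/2}$.

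Let $\bar Z_r$ be the mean of $Z_r$ over the other $n$ observations, and let $\pi_r=2\log(r+2)/(\theta n)$. Choose $\hat r$ to minimize $\bar Z_r+\pi_r$, and put $\hat f=f_{\hat r}$. This is computable because $\varepsilon^2$ does not depend on $r$. We have $\E\sum_r\exp(\theta n(L_r/2-\bar Z_r-\pi_r))\le1$. By Jensen's inequality, $\E L_{\hat r}\le2\min_r(L_r+\pi_r)$. Now take $r$ corresponding to the $\lambda$ of Theorem \ref{main}, and average over the first sample. Lemma \ref{count} gives $\E r\le3F_n(\lambda)=O(k_n)$, so $\E\pi_r=O(\cR_n)$.
\end{proof}

\begin{remark}
Through the feature map, all upper bounds hold for regression with any bounded measurable kernel whose reproducing kernel Hilbert space is separable. The lower bounds use finitely supported inputs in $H$ and Gaussian noise. They are not asserted for each individual kernel. Unlike \cite{GS}, we assume that the regression function itself is linear, we bound expected errors, and we use only spectral cut-off.
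\end{remark}

\subsection{Lemmas}
We use one result on random matrices. If $Y_1,\dots,Y_n$ are independent copies of a bounded symmetric random matrix $Y$, then \cite[Lemma 3.4]{Tropp} and $\log u\le u-1$ give
\begin{equation}\label{tropp}
\E\tr\exp\Bigl(\sum_iY_i\Bigr)\le\tr\exp\bigl(n\log\E e^Y\bigr)\le\tr\exp\bigl(n(\E e^Y-I)\bigr).
\end{equation}

\begin{lemma}\label{count}
There is an absolute constant $c_0\in(0,1)$ such that, if $\|x\|\le1$ almost surely, then for all $n\ge1$ and $\lambda>0$,
\[
\E\rank\one(\Tx>\lambda)\le3\sum_j\exp\bigl(-c_0nD(\lambda,\min\{\tau_j,\lambda\})\bigr).
\]
Under Assumption \ref{a3}, the right side is at most $3F_n(\lambda)$.
\end{lemma}
\begin{proof}
We take $c_0=e^{-32}/1024$. The last claim holds because $D(\lambda,\cdot)$ decreases on $(0,\lambda]$. The inputs lie almost surely in the closure of the range of $T$. By projecting onto the leading eigenvectors and using Fatou's lemma, we may assume that $H$ is finite-dimensional and $T$ is invertible.

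Put $N=n\lambda$ and $\Delta=\Tx-T$. Let $Q_0=\one(T\le e^{-32}\lambda)$. For $m\ge1$ let
\[
h_m=2^{-m}\lambda,\qquad Q_m=\one(T\le\lambda-h_m),\qquad P_m=Q_m-Q_{m-1},\qquad d_m=\rank P_m.
\]

\emph{Step 1: eigenvalues comparable to $\lambda$.}
Let $r_m\le d_m$ be the number of singular values of $P_m\Delta Q_m$ that exceed $h_m/8$. Put
\[
A=P_m(x\otimes x-T)Q_m,\qquad Y=\begin{pmatrix}0&A\\A^*&0\end{pmatrix},\qquad V=n\E Y^2.
\]
Then $\E Y=0$ and $\|Y\|\le1$. Moreover $\E AA^*\le P_mTP_m$ and $\E A^*A\le Q_mTQ_m$, and the two left sides have equal traces. Hence $0\le V\le NI$ and $\tr V\le2Nd_m$.

Take $\theta=h_m/(16\lambda)$ and $q=\theta^2N$, so that $\theta nh_m/8=2q$. The nonzero eigenvalues of $\sum_iY_i$ are plus and minus the nonzero singular values of $nP_m\Delta Q_m$. Using $e^{\theta Y}\le I+\theta Y+\theta^2Y^2$, then \eqref{tropp}, and then convexity, we obtain
\[
2(\cosh2q-1)\,\E r_m\le\E\tr\bigl(e^{\theta\sum_iY_i}-I\bigr)\le\tr\bigl(e^{\theta^2V}-I\bigr)\le2d_m(e^q-1).
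\]
Since $2(\cosh2q-1)\ge(e^q-1)^2$,
\[
\E r_m\le d_m\min\{1,2/(e^q-1)\}\le3d_me^{-q}.
\]
An eigenvalue $\tau$ of $T$ belonging to $P_m$ has $\lambda-\tau\le2h_m$ and $\tau>e^{-32}\lambda$. By \eqref{D1}, $q=nh_m^2/(256\lambda)\ge c_0nD(\lambda,\tau)$.

\emph{Step 2: eigenvalues much smaller than $\lambda$.}
For integers $l\ge32$, let $R_l=\one(e^{-l-1}\lambda<T\le e^{-l}\lambda)$, so that $Q_0=\sum_lR_l$. To avoid paying for the number of these blocks, we normalize the input in each of them:
\[
\nu_l(x)=\|R_lx\|^2+e^{-l/2},\qquad\tilde x=R_lx/\sqrt{\nu_l(x)}.
\]
Then $\sum_l\nu_l(x)\le2$, $\|\tilde x\|\le1$ and $\E[\tilde x\otimes\tilde x]\le e^{-l/2}\lambda I$. We have $e^{\theta Z}\le I+(e^\theta-1)Z$ for $0\le Z\le I$. So \eqref{tropp}, applied on the range of $R_l$, gives
\[
\E\tr\exp\Bigl(\frac l2\sum_i\tilde x_i\otimes\tilde x_i\Bigr)\le e^N\rank R_l.
\]
Let $r_l'$ be the number of eigenvalues of $\sum_i\tilde x_i\otimes\tilde x_i$ above $N/8$. Then
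\[
\E r_l'\le e^{N-Nl/16}\rank R_l\le e^{-Nl/32}\rank R_l.
\]
By \eqref{D2}, $Nl/32\ge c_0nD(\lambda,\tau)$ for each eigenvalue $\tau$ belonging to $R_l$.

The Gram matrix of the $\tilde x_i$ also has $r_l'$ eigenvalues above $N/8$. So for all $\gamma$ in a subspace of $\mathbb R^n$ of codimension at most $r_l'$,
\[
\Bigl\|\sum_i\gamma_iR_lx_i\Bigr\|^2=\Bigl\|\sum_i\gamma_i\sqrt{\nu_l(x_i)}\,\tilde x_i\Bigr\|^2\le\frac N8\sum_i\gamma_i^2\nu_l(x_i).
\]
Summing over $l$ gives $\|\sum_i\gamma_iQ_0x_i\|^2\le\frac N4\sum_i\gamma_i^2$ on a subspace of codimension at most $r_0:=\sum_lr_l'$. Hence $Q_0\Tx Q_0$ has at most $r_0$ eigenvalues above $\lambda/4$.

\emph{Step 3: combining the blocks.}
Let $u$ lie in the range of $\one(T<\lambda)$. Assume that $u$ is orthogonal to the eigenvectors of $Q_0\Tx Q_0$ with eigenvalue above $\lambda/4$, and, for each $m\ge1$, to the $r_m$ leading left singular vectors of $P_m\Delta Q_m$. Then $\|Q_m\Delta P_mu\|\le\frac{h_m}8\|P_mu\|$. Telescoping,
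\begin{align*}
\langle u,\Delta u\rangle&=\langle Q_0u,\Delta Q_0u\rangle+\sum_{m\ge1}\langle P_mu,\Delta(Q_m+Q_{m-1})u\rangle\\
&\le\frac\lambda4\|Q_0u\|^2+\frac14\sum_{m\ge1}h_m\|Q_mu\|^2.
\end{align*}
On the range of $\one(T<\lambda)$, each of $\lambda Q_0$ and $\sum_{m\ge1}h_mQ_m$ is at most $2(\lambda I-T)$. So $\langle u,\Delta u\rangle\le\langle u,(\lambda I-T)u\rangle$, that is, $\langle u,\Tx u\rangle\le\lambda\|u\|^2$. By the min-max principle,
\[
\rank\one(\Tx>\lambda)\le\#\{j:\tau_j\ge\lambda\}+\sum_{m\ge0}r_m.
\]
Take expectations and insert the bounds from Steps 1 and 2.
\end{proof}

\begin{lemma}\label{risk}
If $\rho\in\mathcal P(\phi,\mu)$, $h>0$ and $n\lambda\ge\max\{1,F(\lambda)\}$, then \eqref{key} holds.
\end{lemma}
\begin{proof}
Put $\Delta=\Tx-T$, $P=\one(T>\lambda)$, $\hat Q=\one(\Tx\le\lambda)$ and $G=g_\lambda(\Tx)$. For a random vector $Z$ write $[Z]_4=(\E\|Z\|^4)^{1/4}$. For a random operator we use the Hilbert--Schmidt norm in this notation.

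\emph{A moment bound.}
Let $A$ be an operator with $A=AP$, and let $\gamma=\|AT^{1/2}\|_{\rm HS}$. Then $Z=A(x\otimes x)$ satisfies $\E\|Z\|_{\rm HS}^2\le\gamma^2$ and $\|Z\|_{\rm HS}^2\le\gamma^2/\lambda$. Expanding the fourth power of a sum of independent centered vectors gives $[A\Delta]_4^4\le16\gamma^4/(\lambda n^3)+3\gamma^4/n^2$. As $n\lambda\ge1$,
\begin{equation}\label{mom}
[A\Delta]_4\le3\|AT^{1/2}\|_{\rm HS}/\sqrt n.
\end{equation}
Taking $A$ of rank one, $[\Delta u]_4\le3\|T^{1/2}u\|/\sqrt n$ for every $u$ in the range of $P$.

\emph{Change of norm.}
Let $A=T^{-1/2}P$ and $\delta=\lambda^{-1/2}\|A\Delta\|_{\rm HS}$. Since $\rank P\le F(\lambda)\le n\lambda$, \eqref{mom} gives $[\delta]_4\le3$. We have $\|A\Tx^{1/2}\|^2=\|P+A\Delta A\|\le1+\delta$ and $T^{1/2}P=A\Tx-A\Delta$. So for all $u$,
\[
\|T^{1/2}Pu\|\le\sqrt{1+\delta}\,\|\Tx^{1/2}u\|+\delta\sqrt\lambda\,\|u\|.
\]
By the Cauchy--Schwarz inequality, $TP\le(1+\delta)^2(\Tx+\lambda I)$. Also $T^{2a}\le\lambda^{2a-1}S$, where $S=TP+\lambda I$.

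Now $\wz-w_H=-\hat Qw_H+G\xi$ with $\xi=\frac1n\sum_i\varepsilon_ix_i$. Given the inputs, $\xi$ is centered with covariance at most $\Tx/n$, and $G\Tx G=G$. Hence
\[
\E\|T^a(\wz-w_H)\|^2\le\lambda^{2a-1}\Bigl(\E\|S^{1/2}\hat Qw_H\|^2+\frac1n\E\tr(SG)\Bigr).
\]

\emph{Variance.}
The operator $G^{1/2}TPG^{1/2}$ has rank at most $F(\lambda)$ and norm at most $2(1+\delta)^2$. Moreover $\lambda\tr G\le\rank\one(\Tx>\lambda)$. By Lemma \ref{count}, $\E\tr(SG)\le CF_n(\lambda)$.

\emph{Bias.}
We have $\hat QS\hat Q\le3(1+\delta)^2\lambda\hat Q$, so $\E\|S^{1/2}\hat Qw_H\|^2\le C\lambda[\hat Qw_H]_4^2$. Write $v_i=\one(T\in I_i)v$ and $w_i=\phi(T)v_i$. Only finitely many are nonzero, and $\|w_H-\sum_iw_i\|\le\phi(\min\{\lambda+h,\mu_1\})$. The function $r\mapsto\hat Qe^{r(\Tx-\lambda I)}e^{-r(T-\lambda I)}w_i$ tends to $0$ at infinity. Integrating its derivative gives
\[
\hat Qw_i=-\int_0^\infty\hat Qe^{r(\Tx-\lambda I)}\,\Delta\,e^{-r(T-\lambda I)}w_i\,dr.
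\]
The operator to the left of $\Delta$ is a contraction. The vector to its right is deterministic and lies in the range of $P$. By Minkowski's inequality and \eqref{mom},
\[
[\hat Qw_i]_4\le\frac3{\sqrt n}\,\frac{\|T^{1/2}w_i\|}{2^ih}\le\frac{6\|v_i\|}{\sqrt{n\lambda}}\max_{\tau_j\in I_i}\sqrt{b(\tau_j)}.
\]
Summing and using $\sum_i\|v_i\|^2\le1$, we get $[\hat Qw_H]_4\le\phi(\min\{\lambda+h,\mu_1\})+6\sqrt{B/(n\lambda)}$. This proves \eqref{key}.
\end{proof}

In the two lower bounds, the noise is standard Gaussian and independent of $x$.

\begin{lemma}\label{sparse}
Let $0<s<t$ and $0<\beta\le\phi(t)$. Let $k,m$ be positive integers with $k\le F(t)$ and $km\le F(s)$. If
\begin{equation}\label{hide}
1+\log\frac ts+nD(t,s)+\frac{nt\beta^2}k\le\frac14\log m,
\end{equation}
then $\cM_n\ge t^{2a}\beta^2/6$.
\end{lemma}
\begin{proof}
Take orthonormal vectors $e_{ij}$, $i\le k$, $j\le m$. For $J\in\{1,\dots,m\}^k$ define $\rho_J$ as follows. The input equals $e_{ij}$ with probability $t$ if $j=J_i$, and with probability $s$ otherwise. These masses sum to at most $\mu_1+\dots+\mu_{km}\le1$, and the remaining mass is put at $0$. The target is $\beta k^{-1/2}\sum_ie_{iJ_i}$, an eigenvector of $T$ with eigenvalue $t$. So $\rho_J\in\mathcal P(\phi,\mu)$.

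Let $J$ be uniform. Fix $i$ and condition on the other coordinates of $J$. Define $\bar\rho$ like $\rho_J$, except that each $e_{ij}$ in row $i$ has mass $\bar s=(t+(m-1)s)/m$ and mean output $0$. This law does not depend on $J_i$, and
\[
\mathrm{KL}(\rho_J\,\|\,\bar\rho)=D(t,\bar s)+(m-1)D(s,\bar s)+\frac{t\beta^2}{2k}\le D(t,s)+\frac{t\beta^2}{2k}.
\]
The inequality holds because $\bar s$ minimizes $r\mapsto D(t,r)+(m-1)D(s,r)$.

Given an estimator $\hat w$, let $\Lambda=\{j:\langle\hat w,e_{ij}\rangle\ge\beta/(2\sqrt k)\}$. Let $U$ be the event that $J_i\in\Lambda$ and $|\Lambda|\le2t/s$. If the sample were drawn from $\bar\rho$, independently of $J_i$, then $U$ would have probability at most $2t/(sm)$. The data processing inequality for the indicator of $U$, with \eqref{hide}, gives
\[
\mathbb P(U)\log\frac{sm}{2t}\le\log2+nD(t,s)+\frac{nt\beta^2}{2k}\le\frac14\log m.
\]
By \eqref{hide} again, $\log\frac{sm}{2t}\ge\frac34\log m$. So $\mathbb P(U)\le1/3$.

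Outside $U$, either $J_i\notin\Lambda$ or $\Lambda$ contains at least $t/s$ other indices. Since $(t/s)s^{2a}\ge t^{2a}$, in both cases row $i$ contributes at least $t^{2a}\beta^2/(4k)$ to the error. Taking expectations and summing over $i$ proves the lemma.
\end{proof}

\begin{lemma}\label{dense}
Let $0<s\le t\le\mu_1$ and $\eta=\min\{F(s)/n,\ t\phi(t)^2,\ t^2\phi(t)^2/(n(t-s)^2)\}$. Then $\cM_n\ge ct^{2a-1}\eta$.
\end{lemma}
\begin{proof}
We use Assouad's lemma in the following form \cite[Theorem 2.12]{Tsybakov}. Let the law of the sample be indexed by $\omega\in\{\pm1\}^d$, with Kullback--Leibler divergence at most $1$ between indices that differ in one sign. Then every estimator of $\gamma\omega\in\mathbb R^d$ has maximal mean squared error at least $d\gamma^2/8$. Let $e_0,e_1,\dots$ be orthonormal.

Suppose first that $F(s)=1$ or $s\le t/2$. Then $\eta\le4/n$. Let $x=e_0$ with probability $t$ and $x=0$ otherwise. Take $w_H=\pm\gamma e_0$ with $t\gamma^2=\eta/8$. Both laws belong to $\mathcal P(\phi,\mu)$, and the divergence is $2nt\gamma^2\le1$. The claim follows with $d=1$.

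Now suppose $F(s)\ge2$ and $s>t/2$. Put
\[
h=t-s,\quad\alpha^2=\frac\eta{64t\phi(t)^2},\quad d=\max\{1,\lceil n\eta\rceil-1\},\quad\delta=\frac{2h\alpha\sqrt d}s.
\]
Then $h<s$, $\alpha\le1/8$ and $h^2\alpha^2\le t/(64n)$. Also $d+1\le F(s)$ and $n\eta/2\le d\le\max\{1,nt\}$. These inequalities give $\delta\le1/2$.

For $\omega\in\{\pm1\}^d$ and $1\le j\le d$, give the input the masses
\[
\frac{s(1\pm\delta\omega_j)}{2d}\ \text{ at }\frac{e_0\pm e_j}{\sqrt2},\qquad s-\frac s{2d}\ \text{ at }e_j,\qquad t-h\alpha^2-\frac s2\ \text{ at }e_0.
\]
They are nonnegative and sum to at most $t+ds\le1$. The remaining mass is put at $0$. The only nonzero entries of $T$ are among
\[
T_{00}=t-h\alpha^2,\qquad T_{jj}=s,\qquad T_{0j}=T_{j0}=h\alpha\omega_j/\sqrt d.
\]
So $u_\omega=e_0+\alpha d^{-1/2}\sum_j\omega_je_j$ satisfies $Tu_\omega=tu_\omega$. The other nonzero eigenvalues are $s$, with multiplicity $d-1$, and $s-h\alpha^2\ge t/4$. With $w_H=\phi(t)u_\omega/\sqrt2$, the law belongs to $\mathcal P(\phi,\mu)$.

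If one sign is changed, the divergence between the laws of the sample is
\[
\frac{ns\delta}d\log\frac{1+\delta}{1-\delta}+\frac{ns\phi(t)^2\alpha^2}d\le\frac{12nh^2\alpha^2}s+\frac{n\eta}{64d}\le1.
\]
Apply Assouad's lemma to the coordinates $1,\dots,d$, with $\gamma=\phi(t)\alpha/\sqrt{2d}$. Since $T\ge t/4$ on the span of $e_0,\dots,e_d$,
\[
\cM_n\ge(t/4)^{2a}\phi(t)^2\alpha^2/16\ge ct^{2a-1}\eta.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{BPR} F. Bauer, S. Pereverzev and L. Rosasco, On regularization algorithms in learning theory, \emph{J. Complexity} 23 (2007), 52--72.

\bibitem{Bhatia} R. Bhatia, \emph{Matrix Analysis}, Springer, 1997.

\bibitem{BJNP} A. Birnbaum, I. M. Johnstone, B. Nadler and D. Paul, Minimax bounds for sparse PCA with noisy high-dimensional data, \emph{Ann. Statist.} 41 (2013), 1055--1084.

\bibitem{BM} G. Blanchard and N. M\"ucke, Kernel regression, minimax rates and effective dimensionality: beyond the regular case, arXiv:1611.03979.

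\bibitem{CD} A. Caponnetto and E. De Vito, Optimal rates for the regularized least-squares algorithm, \emph{Found. Comput. Math.} 7 (2007), 331--368.

\bibitem{Getal} C. G\"opfert, S. Ben-David, O. Bousquet, S. Gelly, I. Tolstikhin and R. Urner, When can unlabeled data improve the learning rate?, arXiv:1905.11866.

\bibitem{GS} N. Gupta and S. Sivananthan, Revisiting general source condition in learning over a Hilbert space, arXiv:2503.20495.

\bibitem{HW} L. Hucker and M. Wahl, A note on the prediction error of principal component regression in high dimensions, arXiv:2212.04959.

\bibitem{Kim} J. Kim, H. Fu, P. Bartlett, J. D. Lee and J. Wu, Principal component regression dominates all monotone spectral filters for linear regression, arXiv:2609.39440.

\bibitem{LLS} G. Lecu\'e, Z. Li and Z. Shang, Sharp convergence rates for spectral methods via the feature space decomposition method, arXiv:2512.14473.

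\bibitem{LRRC} J. Lin, A. Rudi, L. Rosasco and V. Cevher, Optimal rates for spectral algorithms with least-squares regression over Hilbert spaces, \emph{Appl. Comput. Harmon. Anal.} 48 (2020), 868--890.

\bibitem{MH} P. Math\'e and B. Hofmann, How general are general source conditions?, \emph{Inverse Problems} 24 (2008), 015009.

\bibitem{Minsker} S. Minsker, On some extensions of Bernstein's inequality for self-adjoint operators, \emph{Statist. Probab. Lett.} 127 (2017), 111--119.

\bibitem{RS} A. Rastogi and S. Sampath, Optimal rates for the regularized learning algorithms under general source condition, arXiv:1611.01900.

\bibitem{Tropp} J. A. Tropp, User-friendly tail bounds for sums of random matrices, \emph{Found. Comput. Math.} 12 (2012), 389--434.

\bibitem{Tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.

\bibitem{WW} C. Wang and Y. Wang, Random projections for spectral algorithms: optimal rates in Sobolev norms, arXiv:2610.30948.

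\end{thebibliography}

\end{document}
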